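# Harmonic Row Selection and Capacity Achieving Sparse Superposition Codes without Power Allocation or Spatial Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast sparse superposition codes keep a uniformly random set of rows of a Hadamard or Fourier matrix. We ask what is gained by choosing the rows non-uniformly. We consider the additive white Gaussian noise channel, constant power allocation and an orthogonal approximate message-passing decoder. The operator is the tensor product of a randomly signed Hadamard transform across the sections with a real Fourier or Hadamard transform inside them. Each row is kept independently, with a probability that depends on its inner frequency $v$. In the Fourier case we prove that a probability proportional to $1/|v|$, completed by a vanishing fraction of extra rows, achieves capacity. At every rate below capacity, the section error rate vanishes as the number of sections, the number of iterations and the section size grow, in that order. No other decaying power law passes the usual message-passing threshold. In the Hadamard case, no choice of the probabilities makes this decoder reliable above $2.67$ bits per channel use, whatever the noise level and the section size.

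## I. Introduction

A sparse superposition code [2], [3] maps a message made of $L$ sections of size $B$, each with one non-zero entry, to its image by a matrix. Barbier and Krzakala [1] analyzed these codes on the additive white Gaussian noise (AWGN) channel under approximate message-passing (AMP) decoding. With constant power and a homogeneous Gaussian matrix, they found that for large $B$ the decoder stops at the rate

$$R_{\rm BP}^\infty=\frac{1}{2\ln 2\,(1+1/{\rm snr})},$$

which lies below the capacity $C=\frac12\log_2(1+{\rm snr})$. They studied two remedies, power allocation and spatial coupling. Both make some sections easier to decode than others.

To obtain a fast decoder, they also replaced the Gaussian matrix by randomly chosen rows of a Hadamard matrix. This creates a design freedom that an i.i.d. matrix does not have, because a row of a fast transform has a frequency. *Can the choice of the rows alone remove the threshold, with all sections treated alike?* We show that it can for the Fourier transform, and that at high snr it cannot for the Hadamard transform.

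### A. Related works

AMP was proved to achieve capacity with power allocation in [4], and with spatial coupling in [5], [6]. Rotationally invariant matrices were introduced for these codes in [7], and were combined with power allocation in [8] and with spatial coupling in [9]. Another approach assumes a long outer code matched to the detector [10]. Every capacity result for message-passing decoding of these codes that we know relies on one of these three devices.

Our decoder is orthogonal AMP [12], [13] with one variance per frequency. The use of several variances under non-uniform Fourier sampling is due to Millard et al. [14]. Our operator also has the form of the coded multiple-access schemes of [11], with the characters of a group in place of a binary code. Its state evolution follows from the universality theorem of Dudeja, Sen and Lu [15].

Power-law sampling of frequencies is classical in imaging, where it compensates for the coherence between Fourier and wavelet bases [16]. Javanmard and Montanari [17] implemented spatial coupling with Gabor measurements. Refining a phase through geometrically growing frequencies is the principle of phase estimation [18] and of shift-map analog codes [19]. Finally, threshold saturation is usually proved by translating a fixed point along a coupled chain [20], [21]. We borrow this idea and replace the translation by a dilation.

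### B. Main contributions of the present study

All results concern the ensemble of sec. II and the decoder of sec. III. They describe the section error rate for a uniform message, with $L\to\infty$ taken first.

- For the Fourier operator, harmonic row selection achieves capacity at every snr as $B\to\infty$ (Theorem 1). The power is constant, there is no coupling and no outer code, and an iteration costs $O(LB\log(LB))$ operations.
- The selection rule does not depend on the snr, and the row sets for different rates are nested. The code is therefore rateless.
- Among the laws $|v|^{-\kappa}$ with $\kappa\ge0$, only $\kappa=1$ passes $R_{\rm BP}^\infty$ as $B\to\infty$ (Theorem 2).
- For the Hadamard operator, every selection profile fails above $2.67$ bits per channel use (Theorem 3). The two transforms are thus not interchangeable once the rows are optimized.

The main tool is an exact identity for the Bayesian estimation of a phase (Lemma 2).

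### C. Outline

Sec. II defines the codes and sec. III the decoder. Sec. IV gives the state evolution, and sec. V states the three theorems. Appendix A derives the state evolution. Appendices B, C and D prove Theorems 1, 2 and 3.

## II. Sparse superposition codes

### A. Setting

We index the positions inside a section by an abelian group $G$ of order $B$, with characters $\chi_v$, $v\in G$. There are two cases.

- **Fourier:** $G=\mathbb Z_B$ and $\chi_v(j)=e^{2\pi i vj/B}$. We write $|v|\le B/2$ for the distance from $v$ to $0$ in $\mathbb Z_B$.
- **Hadamard:** $G=\mathbb Z_2^b$ with $B=2^b$, and $\chi_v(j)=(-1)^{v\cdot j}$.

The real functions $\psi_v:={\rm Re}\,\chi_v+{\rm Im}\,\chi_v$ are orthonormal for the uniform law on $G$. They form the Hartley basis in the first case and the Walsh basis in the second.

The message consists of independent uniform symbols $\theta_1,\dots,\theta_L\in G$. It is represented by $\mathbf x\in\mathbb R^N$, $N=LB$, with $x_{l,j}=\mathbb I(j=\theta_l)$. Let $L$ be a power of two, let $\mathbf H$ be the orthogonal $L\times L$ Hadamard matrix, and let $\mathbf S={\rm diag}(s_l)$ contain independent uniform signs. The available rows are

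$$F_{(k,v),(l,j)}=H_{kl}\,s_l\,\psi_v(j),\qquad 1\le k\le L,\quad v\in G. \tag{1}$$

Every row gives the same energy $B/L$ to every section.

A *profile* is a non-zero vector $\alpha\in[0,1]^G$ with $\alpha_0=0$ that is even, meaning $\alpha_{-v}=\alpha_v$. The coding operator $\mathbf F$ keeps each row $(k,v)$ independently with probability $\alpha_v$. Write $|\alpha|:=\sum_v\alpha_v$, and similarly for other non-negative vectors. The blocklength $M$ satisfies $M/L\to|\alpha|$, so the rate is

$$R=\log_2(B)/|\alpha| .$$

Each entry of $\mathbf{Fx}$ has unit power on average over the messages. The receiver knows $\mathbf F$ and observes $\mathbf y=\mathbf{Fx}+\boldsymbol\xi$, where $\boldsymbol\xi$ is white Gaussian noise of known variance $\sigma^2=1/{\rm snr}$. The section error rate (SER) is the fraction of wrongly decoded symbols.

In the Hadamard case, (1) is the Sylvester matrix of size $N$, up to scaling and the section signs. A constant profile then corresponds to the homogeneous operator of [1]. We exclude $v=0$ because these rows do not depend on the message. Uniform selection wastes a fraction $1/B$ of the rows on them, which is consistent with the loss at small $B$ reported in [1].

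### B. Bayesian estimation of a single section

For $\lambda\in[0,\infty)^G$, the *effective channel* has a uniform input $\theta\in G$ and outputs

$$Y_v=\sqrt{\lambda_v}\,\psi_v(\theta)+z_v,\qquad z_v\ \text{i.i.d. }\mathcal N(0,1).$$

Let $P_e(\lambda)$ be its minimal error probability, and let $E_v(\lambda):=\mathbb E\,{\rm Var}(\psi_v(\theta)\,|\,Y)$. Both are continuous and non-increasing in $\lambda$.

For even $\lambda$ all the signals have the same norm. In terms of $r_v=Y_v/\sqrt{\lambda_v}$, defined where $\lambda_v>0$, the posterior and the denoiser are then

$$P_\lambda(j|r)\propto\exp\Big(\sum_v\lambda_vr_v\psi_v(j)\Big),\qquad f_v(\lambda,r):=\sum_j\psi_v(j)P_\lambda(j|r).$$

## III. The approximate message-passing decoder

Let $\mathbf A_v$ consist of the rows $k$ of $\mathbf{HS}$ for which $(k,v)$ is kept, and let $\boldsymbol\psi_v:=(\psi_v(\theta_l))_{l\le L}$. The observation splits as $\mathbf y_v=\mathbf A_v\boldsymbol\psi_v+\boldsymbol\xi_v$.

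Start from $\mathbf m_v^0=0$. For $t\ge1$ and every $v$ with $\alpha_v>0$, compute

$$\mathbf r_v^t=\mathbf m_v^{t-1}+\alpha_v^{-1}\mathbf A_v^\intercal(\mathbf y_v-\mathbf A_v\mathbf m_v^{t-1}),\qquad m^t_{v,l}=\eta^t_v(r^t_{\cdot,l}), \tag{2}$$

where

$$\eta_v^t(r):=\frac{f_v(\lambda^t,r)-\lambda_v^tE_v(\lambda^t)\,r_v}{1-\lambda_v^tE_v(\lambda^t)} .$$

The vectors $\lambda^t$ are given by (3) below. They and the numbers $E_v(\lambda^t)$ do not depend on $L$ and are computed beforehand. The estimate of $\theta_l$ maximizes $P_{\lambda^t}(\cdot\,|\,r^t_{\cdot,l})$, with ties broken in a fixed order.

An iteration uses $O(B)$ fast transforms of size $L$ and $O(L)$ of size $B$. Its cost is $O(N\log N)$.

## IV. Results of the state evolution analysis

The state evolution starts from $\lambda^0=0$ and reads

$$\lambda^{t+1}=T(\lambda^t),\qquad T_v(\lambda):=\frac{\alpha_v}{\sigma^2+(1-\alpha_v)\tau_v(\lambda)},\qquad \tau_v(\lambda):=\frac{E_v(\lambda)}{1-\lambda_vE_v(\lambda)}. \tag{3}$$

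The best linear estimator gives $E_v\le1/(1+\lambda_v)$, so $0\le\tau_v\le1$.

**Proposition 1.** *Fix $G$, the profile, the snr and $t\ge1$. As $L\to\infty$, the section error rate of (2) at iteration $t$ converges in probability to $P_e(\lambda^t)$.*

**Lemma 1.** *The map $T$ is non-decreasing for the coordinatewise order, and $\lambda^t$ increases to an even fixed point $\lambda^\infty$. Moreover:*

*(i) if $\lambda\le T(\lambda)$, then $\lambda_vE_v(\lambda)\le\alpha_v$ for all $v$;*

*(ii) $\alpha_v/(\sigma^2+E_v(\lambda^\infty))\le\lambda_v^\infty\le{\rm snr}\,\alpha_v$ for all $v$.*

We write ${\rm SER}^\infty:=P_e(\lambda^\infty)=\inf_tP_e(\lambda^t)$ for the final error of the decoder.

## V. Results on the choice of the rows

### A. Optimality of harmonic selection for the Fourier operator

For $a>0$ and an integer $K\ge2a$ with $8K\le B$, the *harmonic profile* is

$$\alpha_v=\begin{cases}1,&1\le|v|\le K,\\[2pt] \dfrac a{|v|}+\dfrac KB,&|v|>K.\end{cases} \tag{4}$$

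For fixed $a$ it satisfies $|\alpha|=2a\ln B+O(K)$. The term $a/|v|$ gives the same number of rows to every octave. The fully sampled low frequencies start the decoding, and the floor $K/B$ finishes it. When $K=o(\ln B)$, these two additions are a vanishing fraction of the rows.

**Theorem 1.** *Let ${\rm snr}>0$ and $0<R<C$, and set $a=1/(2R\ln2)$. There are $c_1,c_2,B_0>0$, depending only on $R$ and the snr, such that for all $B\ge B_0$ and $2a\le K\le\ln B$, the Fourier operator with profile (4) satisfies*

$${\rm SER}^\infty\le c_1\exp(-c_2K^2/\ln B).$$

*In particular, for $K=\lceil(\ln B)^{3/4}\rceil$ and $B\to\infty$, the rate tends to $R$ and ${\rm SER}^\infty\to0$.*

For a given rate and target error, $B$ and the number of iterations are constants. Encoding and decoding then take $O(M\log M)$ operations.

The profile does not involve the snr and increases with $a$. Attach an independent uniform number in $[0,1]$ to each row, and send the row when $\alpha_v$ passes this number as $a$ grows. This produces a single stream of symbols. For every snr and every $R<C$, Theorem 1 applies to a prefix of that stream once $B$ is large enough.

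The following heuristic explains why capacity appears. View a symbol as a phase. When the decoder knows the phases to precision $1/V$, the error $E_v$ rises from $0$ to $1$ as $\ln v$ crosses $\ln V$. Multiplying all frequencies by $1+\epsilon$ improves the precision by the same factor, and so gains $\epsilon$ nats. By the I-MMSE relation, this suggests the sum rule $\int v\lambda_v\,dE_v=1$ across the front. At a fixed point, however, Lemma 1(ii) gives

$$\int v\lambda_v\,dE_v\ \ge\ \int_0^1\frac{a\,dE}{\sigma^2+E}=a\ln(1+{\rm snr})=\frac CR .$$

The front therefore cannot stop when $R<C$. It travels from coarse to fine scales in all sections at once. Appendix B replaces this sum rule by an exact identity.

### B. Other power laws

**Theorem 2.** *Fix the snr and $\kappa\ge0$. Consider Fourier profiles with $B\to\infty$, whose rates tend to some $R\in(0,\infty)$, and such that for some numbers $\gamma_B>0$*

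$$\sum_{v\ne0}\big|\alpha_v-\min(1,\gamma_B|v|^{-\kappa})\big|=o(\ln B).$$

*If $\kappa<1$ and $R>R_{\rm BP}^\infty$, or if $\kappa>1$, then ${\rm SER}^\infty\to1$. The statement for $\kappa=0$ also holds for the Hadamard operator.*

The hypothesis allows the same seed and floor as in (4), with $K=o(\ln B)$. The gain in Theorem 1 is thus due to the exponent $1$.

### C. A ceiling for the Hadamard operator

Let $h$ denote the binary entropy in bits.

**Theorem 3.** *For the Hadamard operator with any $B=2^b$, any snr and any profile of rate $R$, the error $P=P_e(\lambda^t)$ satisfies, at every iteration,*

$$P+\frac{h(P)}b\ \ge\ 0.66\Big(1-\frac{2.67}R\Big).$$

At a fixed rate above $2.67$, the error is therefore bounded away from zero, uniformly in $B$, the snr and the profile. Capacity is out of reach for every ${\rm snr}\ge40$. This includes the value ${\rm snr}=100$ studied in [1], where $C\approx3.33$.

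The reason is that a Walsh function takes only two values. Once its mean-square error is small, it has little entropy left. A phase with a small mean-square error can still hold arbitrarily many bits.

## VI. Conclusion and future works

The threshold of homogeneous sparse superposition codes can be removed without favoring any section. It suffices to use a Fourier transform inside the sections and to give every octave the same share of the rows. No profile achieves this at high snr with Walsh functions.

Our results are asymptotic and the constants are not optimized. We make no claim that harmonic selection outperforms spatial coupling at practical section sizes. The best profile at finite $B$, the number of iterations and the exact Hadamard ceiling remain open. It would also be natural to remove the section signs, which are used only in Proposition 1, and to treat other memoryless channels.

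## Appendix A. State evolution analysis

### A. The Nishimori identity and the effective channel

Given the output of a channel, the input and independent samples from the posterior are i.i.d. They are therefore exchangeable. This is the Nishimori identity.

Let $\lambda$ be even, and let $\theta'$ be a posterior sample. Since $\psi_v(j)\psi_v(j')={\rm Re}\,\chi_v(j-j')+{\rm Im}\,\chi_v(j+j')$, we have

$$\sum_v\lambda_v\psi_v(j)\psi_v(j')=\sum_v\lambda_v\chi_v(j-j').$$

Hence all signals have squared norm $|\lambda|$, and translations of $G$ act on them by orthogonal maps. It follows that $\theta'-\theta$ is independent of $\theta$. Its law is symmetric by exchangeability.

Now $\psi_w(j+d)=\psi_w(j)\,{\rm Re}\,\chi_w(d)+\psi_{-w}(j)\,{\rm Im}\,\chi_w(d)$. Therefore $\mathbb E[\psi_v(\theta)\psi_w(\theta')]=\delta_{vw}\mathbb E\chi_v(\theta'-\theta)$, which gives

$$\mathbb E\,{\rm Cov}(\psi_v(\theta),\psi_w(\theta)\,|\,Y)=\delta_{vw}E_v,\qquad E_v=1-\mathbb E\chi_v(\theta'-\theta). \tag{5}$$

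In particular, $E_v$ is also the minimum mean-square error (MMSE) of $\chi_v(\theta)$. Moreover $E_{-v}=E_v$, so every $\lambda^t$ is even.

### B. Proof of Lemma 1

For $v\neq0$ we have $E_v>0$ and $1/\tau_v=1/E_v-\lambda_v$. This is non-decreasing in $\lambda_w$ for $w\ne v$. The formula for the derivative of the MMSE [22], applied conditionally on the other outputs, gives

$$\partial E_v/\partial\lambda_v=-\mathbb E\big[{\rm Var}(\psi_v(\theta)|Y)^2\big]\le-E_v^2 .$$

So $1/\tau_v$ is non-decreasing in $\lambda_v$ too. Thus $T$ is non-decreasing. It is also continuous and bounded by ${\rm snr}\,\alpha$, so $\lambda^t$ increases to a fixed point.

If $\lambda_v\le T_v(\lambda)$, then $(1-\alpha_v)\lambda_v\tau_v\le\alpha_v$, which rearranges to (i). In turn, (i) gives $(1-\alpha_v)\tau_v\le E_v$. Inserting this in $\lambda^\infty=T(\lambda^\infty)$ gives (ii). ∎

### C. Proof of Proposition 1

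We use the following special case of [15, Definition 5 and Theorem 2].

> Let $\Psi_1,\dots,\Psi_n$ be deterministic symmetric $L\times L$ matrices with bounded operator norms. Suppose that, for a fixed matrix $\Omega$ and every $\epsilon>0$, the entries of $\Psi_i$ and of $\Psi_i\Psi_{i'}-\Omega_{ii'}\mathbf I$ are uniformly $O(L^{-1/2+\epsilon})$. Let $\omega_1,\dots,\omega_L$ be i.i.d. copies of a vector $\omega$, independent of $\mathbf S$, whose law has all moments and is determined by them. For Lipschitz functions $g_i$ applied row by row, set $\mathbf z^i=\mathbf S\Psi_i\mathbf S\,g_i(\mathbf z^1,\dots,\mathbf z^{i-1};\boldsymbol\omega)$. Let $Z$ be the centered Gaussian vector, independent of $\omega$, defined recursively by $\mathbb EZ_iZ_{i'}=\Omega_{ii'}\mathbb E[g_ig_{i'}]$, the $g_i$ being evaluated at $(Z;\omega)$. If $\mathbb E[Z_{i'}g_i]=0$ for all $i'<i$, then the empirical law of the rows of $(\mathbf z^1,\dots,\mathbf z^n,\boldsymbol\omega)$ converges weakly in probability to the law of $(Z,\omega)$.

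The rows of $\mathbf A_v$ are orthonormal. We may therefore write $\boldsymbol\xi_v=\mathbf A_v\boldsymbol\zeta_v$, with $\boldsymbol\zeta_v\sim\mathcal N(0,\sigma^2\mathbf I_L)$ independent of everything else. Let $\mathbf D_v$ be diagonal with entries $\mathbb I((k,v)\text{ is kept})/\alpha_v-1$, and let $\Psi_v=\mathbf H^\intercal\mathbf D_v\mathbf H$. Then (2) becomes

$$\mathbf r_v^t=\boldsymbol\psi_v+\boldsymbol\zeta_v+\mathbf z_v^t,\qquad \mathbf z^t_v=\mathbf S\Psi_v\mathbf S\,(\boldsymbol\psi_v+\boldsymbol\zeta_v-\mathbf m_v^{t-1}).$$

This has the required form, with $i=(t,v)$ and $\omega_l=(\theta_l,(\zeta_{v,l})_v)$. The functions $\eta^t_v$ are Lipschitz because $\partial f_v/\partial r_w=\lambda_w{\rm Cov}(\psi_v,\psi_w|r)$ is bounded. Indices with $\alpha_v=1$ have $\mathbf z^t_v=0$ and can be omitted.

We have $\|\Psi_v\|\le1/\alpha_v$. Each entry of $\Psi_v$, and of $\Psi_v\Psi_w=\mathbf H^\intercal\mathbf D_v\mathbf D_w\mathbf H$, is a sum of $L$ independent terms of size $O(1/L)$. By Hoeffding's inequality and the Borel–Cantelli lemma, the matrix hypotheses hold for almost every selection of the rows, with $\Omega_{(t,v),(t',w)}=\delta_{vw}(1/\alpha_v-1)$. We condition on such a selection.

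We show by induction that the variables $n^t_v:=\zeta_v+Z^t_v$ are independent $\mathcal N(0,1/\lambda^t_v)$. Independence follows from the form of $\Omega$. For $t=1$ the variance is $\sigma^2+(1/\alpha_v-1)(1+\sigma^2)=1/\lambda^1_v$.

Assume the claim at time $t$. Then $r=\psi(\theta)+n^t$ is an output of the effective channel, and (5) gives $\mathbb E\,\partial_w\eta^t_v=0$ for all $v,w$. By Gaussian integration by parts, $\eta^t_v$ is uncorrelated with $\zeta_v$ and with every coordinate of $Z$. This verifies the condition $\mathbb E[Z_{i'}g_i]=0$. Next, dropping the time index,

$$\psi_v-\eta_v=\frac{(\psi_v-f_v)+\lambda_vE_vn_v}{1-\lambda_vE_v},\qquad \mathbb E[n_v(\psi_v-f_v)]=-E_v .$$

Hence $\mathbb E(\psi_v-\eta_v)^2=\tau_v$. The variance of $n_v^{t+1}$ is therefore $\sigma^2+(1/\alpha_v-1)(\tau_v+\sigma^2)=1/T_v(\lambda^t)$, which closes the induction.

Finally, the decision regions are finite intersections of half-spaces, so their boundaries have Gaussian measure zero. Weak convergence then gives the convergence of the section error rate. ∎

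## Appendix B. Analysis of the harmonic profile

In this appendix $c$ denotes a positive constant that depends only on $a$ and the snr and may change from line to line. The assumption $R<C$ reads $a\ln(1+{\rm snr})>1$. We may assume $K\ge K_0$ for a constant $K_0\geq2$, since smaller $K$ are covered by enlarging $c_1$.

### A. An exact identity on the circle

Let $\mu=(\mu_v)_{v\ge1}$ be non-negative with finite support. The *circle channel* has an input $\vartheta_0$ uniform on $\mathbb R/2\pi\mathbb Z$ and output $Y=p(\vartheta_0)+z$, where $z$ is standard Gaussian and

$$p(\vartheta):=\big(\sqrt{2\mu_v}\cos v\vartheta,\ \sqrt{2\mu_v}\sin v\vartheta\big)_v .$$

Let $\vartheta_1,\vartheta_2$ be independent posterior samples. Let $x_i\in(-\pi,\pi]$ represent $\vartheta_i-\vartheta_0$, and set $x:=x_1-x_2\in\mathbb R$. The MMSE of $e^{iw\vartheta_0}$ is $\mathcal E_w:=1-\mathbb E\cos wx$. Define

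$$\rho:=2\cos\frac x2-\cos\frac{x_1+x_2}2,\qquad D_\mu(x):=2\sin\frac x2\,\sum_vv\mu_v\sin vx .$$

Note that $D_\mu$ is linear in $\mu$.

**Lemma 2.** *For every $\mu$, $\ \mathbb E[\rho\,D_\mu(x)]=\mathbb E\cos x_1\le1$.*

*Proof.* Let $Q(u)=2\sum_v\mu_v\cos vu$, so that $p(\vartheta)\cdot p(\vartheta')=Q(\vartheta-\vartheta')$. The posterior density is proportional to $e^{Y\cdot p(\vartheta)}$. The derivative of $\sin(\vartheta-\vartheta_0)e^{Y\cdot p(\vartheta)}$ integrates to zero over the circle, so

$$0=\mathbb E\cos x_1+\mathbb E[\sin x_1\,Q'(x_1)]+\mathbb E[\sin x_1\ z\cdot p'(\vartheta_1)].$$

By exchangeability, the second term equals $\mathbb E[\sin x\,Q'(x)]$. Gaussian integration by parts turns the third into

$$\mathbb E\big[\sin x_1\ p'(\vartheta_1)\cdot(p(\vartheta_1)-p(\vartheta_2))\big]=-\mathbb E[\sin x_1\,Q'(x)]=-\tfrac12\mathbb E[(\sin x_1-\sin x_2)\,Q'(x)].$$

Here we used $Q'(0)=0$, and then exchanged the two samples, $Q'$ being odd. To conclude, note that $\sin x-\frac12(\sin x_1-\sin x_2)=\rho\sin\frac x2$ and $D_\mu(x)=-Q'(x)\sin\frac x2$. ∎

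### B. The effect of the seed

Let $\mu^{\rm seed}_v:=\frac12{\rm snr}\;\mathbb I(v\le K)$.

**Lemma 3.** *If $\mu\ge\mu^{\rm seed}$, then $\mathbb P(|x_1|>\pi/(2K))\le100K\,e^{-{\rm snr}K/200}$.*

*Proof.* By adding noise we degrade $Y$ to an output of the channel $\mu^{\rm seed}$. Its signals satisfy

$$\|p(\vartheta+u)-p(\vartheta)\|^2=2\,{\rm snr}\sum_{v\le K}(1-\cos vu).$$

This is at most ${\rm snr}K^3u^2$. It is at least $d^2:={\rm snr}K/12$ when $\pi/(4K)\le|u|\le\pi$. Indeed, for $|u|\le\pi/K$ use $1-\cos vu\ge2v^2u^2/\pi^2$, and otherwise use $\sum_{v\le K}\cos vu\le\pi/(2|u|)\le K/2$.

Let $\hat\vartheta$ be the most likely among $50K$ equally spaced points. One of them has its signal within $d/4$ of $p(\vartheta_0)$. A point at angular distance more than $\pi/(4K)$ from $\vartheta_0$ can beat it only if the noise crosses their bisecting hyperplane. This hyperplane lies at distance at least $(d-d/4)/2$ from $p(\vartheta_0)$, so the probability is at most $e^{-9d^2/128}\le e^{-{\rm snr}K/200}$.

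Thus $\hat\vartheta$ is within $\pi/(4K)$ of $\vartheta_0$, except with probability at most $50Ke^{-{\rm snr}K/200}$. The pair $(\hat\vartheta,\vartheta_1)$ has the same law as $(\hat\vartheta,\vartheta_0)$, and the triangle inequality concludes. ∎

### C. The front reaches the highest frequency

Let $\alpha'$ be the profile (4) without the term $K/B$, and let $\lambda'$ be the limit of its state evolution. Write $E_v=E_v(\lambda')$ and $E_*:=\max_vE_v>0$.

**Lemma 4.** $\ a\ln(1+{\rm snr}\,E_*)\le1+c/K$.

*Proof.* We build a circle channel that is worse than the effective channel $\lambda'$ and apply Lemma 2 to it. No monotonicity of $E_v$ in $v$ is needed.

*Construction.* Let $v_0=\lceil2a\rceil$. For an integer $w\ge1$, define the band $\mu^w_v:=\mathbb I(v_0\le v<w)/v$. For $0<E\le E_*$ let

$$w(E):=\min\{w\ge1:E_w\ge E\}\le B/2 .$$

Let $\nu$ be the measure on $(0,E_*]$ defined by $\nu([E,E_*])=a/(\sigma^2+E)$. It has an atom at $E_*$, its total mass is $a\,{\rm snr}$, and

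$$\int E\,\nu(dE)=\int_0^{E_*}\frac{a\,dE}{\sigma^2+E}=a\ln(1+{\rm snr}\,E_*). \tag{6}$$

Set $\mu:=\mu^{\rm seed}+\int\mu^{w(E)}\nu(dE)$. It is supported on $v<B/2$.

*Comparison.* We claim that $\mu_v\le\lambda'_v$ for $1\le v<B/2$. For $v\le K$, the integral is at most $a\,{\rm snr}/v_0\le{\rm snr}/2$, while $\lambda'_v={\rm snr}$. For $v>K$, note that $w(E)>v$ implies $E>E_v$. Hence, by Lemma 1(ii),

$$\mu_v\le\frac{\nu([E_v,E_*])}v=\frac a{v(\sigma^2+E_v)}\le\lambda'_v .$$

Now write $\vartheta_0=2\pi\theta/B+u$, with $\theta$ uniform on $\mathbb Z_B$ and $u$ independent and uniform on $[0,2\pi/B)$. Suppose that $u$ is revealed. An orthogonal change of coordinates in each pair of outputs then turns the circle channel into the effective channel with parameter $\mu_v$ at $\pm v$. Revealing $u$ and raising $\mu$ to $\lambda'$ can only lower an MMSE. By (5), we get $\mathcal E_w\ge E_w$ for all $w$, and so

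$$\mathcal E_{w(E)}\ge E. \tag{7}$$

*Contribution of a band.* All expectations below refer to the channel $\mu$. A telescoping sum gives

$$D_{\mu^w}(x)=\cos\big((v_0-\tfrac12)x\big)-\cos\big((w-\tfrac12)x\big)\quad\text{if }w>v_0,$$

and $D_{\mu^w}=0$ otherwise. In both cases $|D_{\mu^w}|\le2$ and $|D_{\mu^w}(x)-(1-\cos wx)|\le v_0|x|$. We also have $|\rho-1|\le\frac32(|x_1|+|x_2|)$. Lemma 3 gives $\mathbb E|x_1|\le c/K$. Therefore, uniformly in $w$,

$$\mathbb E[\rho D_{\mu^w}(x)]\ge\mathcal E_w-2(v_0+3)\,\mathbb E|x_1|\ge\mathcal E_w-c/K. \tag{8}$$

*Contribution of the seed.* If $|x_1|,|x_2|\le\pi/(2K)$, then $\rho\ge0$ and every term of $D_{\mu^{\rm seed}}(x)$ is non-negative. In all cases $|\rho D_{\mu^{\rm seed}}|\le3\,{\rm snr}K^2$. By Lemma 3,

$$\mathbb E[\rho D_{\mu^{\rm seed}}(x)]\ge-600\,{\rm snr}K^3e^{-{\rm snr}K/200}\ge-c/K. \tag{9}$$

Integrate (8) against $\nu$, add (9), and use Lemma 2 and (7). This gives $1\ge\int E\,\nu(dE)-c/K$, and (6) concludes. ∎

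### D. End of the proof of Theorem 1

Since $a\ln(1+{\rm snr})>1$, Lemma 4 with $K_0$ large gives $E_*\le1-\delta$, for some $\delta>0$ depending only on $a$ and the snr. By (5) and the orthogonality of characters, in the channel $\lambda'$ we have

$$\mathbb P(\theta'=\theta)=\frac1B\sum_v(1-E_v)\ge\delta. \tag{10}$$

We deduce that $\theta$ belongs to a short list, which the floor then resolves.

*A short list.* Let $p_j=(\sqrt{\lambda'_v}\psi_v(j))_v$, and let

$$X:=-\ln P_{\lambda'}(\theta|r)=\ln\sum_j\exp\big(z\cdot(p_j-p_\theta)-\tfrac12\|p_j-p_\theta\|^2\big).$$

By translation invariance, the conditional law of $X$ does not depend on $\theta$. As a function of $z$, it is Lipschitz with constant $2|\lambda'|^{1/2}\le\ell:=c\sqrt{\ln B}$, by Lemma 1(ii).

Inequality (10) says that $\mathbb Ee^{-X}\ge\delta$, so $\mathbb P(X\le\ln(2/\delta))\ge\delta/2$. Gaussian concentration for the lower tail then gives

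$$\mathbb EX\le\ln(2/\delta)+\ell\sqrt{2\ln(2/\delta)}\le c\,\ell .$$

For the upper tail, we use $(u-\mathbb EX)_+^2\ge u^2/2-(\mathbb EX)^2$ and obtain, for all $u\ge0$,

$$\mathbb P(X>u)\le c\,e^{-u^2/(4\ell^2)}. \tag{11}$$

The list $\{j:P_{\lambda'}(j|r)\ge e^{-u}\}$ has at most $e^u$ elements, and it contains $\theta$ unless $X>u$.

*The floor.* Let $T$ and $T'$ be the maps (3) for $\alpha$ and $\alpha'$, and set

$$\lambda''_v:=\frac{K\,\mathbb I(|v|>K)}{B(1+\sigma^2)} .$$

Since $\tau_v\le1$, we have $T\ge T'+\lambda''$. Monotonicity gives first $\lambda^\infty\ge\lambda'$, and then $\lambda^\infty=T(\lambda^\infty)\ge T(\lambda')\ge\lambda'+\lambda''$.

The channel $\lambda'+\lambda''$ is equivalent to two conditionally independent observations, through $\lambda'$ and through $\lambda''$. For $j\ne j'$ we have $\sum_v(\psi_v(j)-\psi_v(j'))^2=2B$, and the terms with $|v|\le K$ contribute at most $8K\le B$. The signals of $\lambda''$ are thus at squared distance at least $K/(1+\sigma^2)$ from one another.

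Take $u=K/(16(1+\sigma^2))$. Form the list from the first observation, and choose its most likely element under the second. A given wrong element beats $\theta$ with probability at most $e^{-2u}$. By (11),

$${\rm SER}^\infty\le P_e(\lambda'+\lambda'')\le c\,e^{-u^2/(4\ell^2)}+e^{-u}.$$

Since $K\le\ln B$, this is at most $c_1\exp(-c_2K^2/\ln B)$. ∎

## Appendix C. Analysis of the other power laws

Let $\beta_v=\min(1,\gamma_B|v|^{-\kappa})$ for $v\ne0$, and $\beta_0=0$. The hypotheses give $|\beta|=O(\ln B)$.

### A. The case $\kappa<1$

Here $\gamma_B=O(B^{\kappa-1}\ln B)\to0$, so $\sum_v\alpha_v^2=o(\ln B)$. For $j\ne0$, the sums of $\chi_v(j)$ over intervals of $v$ are at most $B/(2|j|)$ in modulus. Splitting at $|v|=B/|j|$ and summing by parts beyond that point gives

$$\Big|\sum_v\beta_v\chi_v(j)\Big|=O\big(\gamma_B(B/|j|)^{1-\kappa}\big)=O(|j|^{\kappa-1}\ln B).$$

Hence $\sum_v\alpha_v\chi_v(j)=o(\ln B)$ uniformly outside $\mathcal S=\{j:|j|\le\ln B\}$. For the Hadamard operator and $\kappa=0$, the same holds with $\mathcal S=\{0\}$.

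Fix $q,q'$ with $R_{\rm BP}^\infty/R<q<q'<1$. Let $\lambda$ be even with $|\lambda|\le2q\ln B$. The log-likelihood ratio $\Lambda$ of $Y$ given $\theta$, against pure noise, has law $\mathcal N(|\lambda|/2,|\lambda|)$. For any estimator $\hat\theta$, possibly randomized, a change of measure gives

$$\mathbb P(\hat\theta-\theta\in\mathcal S)\le\mathbb P(\Lambda>q'\ln B)+B^{q'-1}|\mathcal S|=o(1), \tag{12}$$

uniformly in such $\lambda$. Taking $\hat\theta=\theta'$ and using (5), we get $\sum_v\alpha_v(1-E_v)=o(\ln B)$. Since $\tau_v\ge E_v$,

$$T_v(\lambda)\le\frac{\alpha_v}{\sigma^2+(1-\alpha_v)E_v}\le\frac{\alpha_v}{1+\sigma^2}+{\rm snr}\,\alpha_v(\alpha_v+1-E_v).$$

Summing over $v$ gives $|T(\lambda)|\le(2R_{\rm BP}^\infty/R+o(1))\ln B\le2q\ln B$ for large $B$. By induction $|\lambda^\infty|\le2q\ln B$, and (12) gives ${\rm SER}^\infty\to1$.

### B. The case $\kappa>1$

Now $\gamma_B^{1/\kappa}=O(\ln B)$. The frequencies $|v|>\ln^2B$ therefore have total $\alpha$-mass $O((\ln B)^{2-\kappa})+o(\ln B)=o(\ln B)$.

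Cut $\mathbb Z_B$ into $\lceil\ln^3B\rceil$ nearly equal arcs, and let $J$ be the arc containing $\theta$. For $|v|\le\ln^2B$, we have ${\rm Var}(\psi_v(\theta)|J)=O(\ln^{-2}B)$. In the channel $\lambda^\infty$, the Gaussian capacity bound and Lemma 1(ii) give

$$I(\theta;Y)\le H(J)+\frac{\rm snr}2\sum_v\alpha_v\,\mathbb E\,{\rm Var}(\psi_v(\theta)|J)=o(\ln B).$$

Fano's inequality gives ${\rm SER}^\infty\to1$. ∎

## Appendix D. Analysis of the Hadamard operator

Let $\lambda(s)$, $0\le s\le t$, interpolate linearly between $\lambda^0,\dots,\lambda^t$. For $n\le s\le n+1$ we have $\lambda(s)\le\lambda^{n+1}=T(\lambda^n)\le T(\lambda(s))$. By Lemma 1(i), along the whole path,

$$E_v\le\min(1,\alpha_v/\lambda_v). \tag{13}$$

Let $Y_s$ be the output of the channel $\lambda(s)$. The I-MMSE relation [23] gives, in nats,

$$I(\theta;Y_t)=\frac12\sum_v\int_0^tE_v(\lambda(s))\,\dot\lambda_v(s)\,ds .$$

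Set $\epsilon=15/64$. We split each integral according to whether $E_v>\epsilon$.

*Large errors.* If $E_v>\epsilon$, then (13) gives $\lambda_v\le\alpha_v/\epsilon$. These times contribute at most

$$\frac12\sum_v\int_0^{\alpha_v/\epsilon}\min(1,\alpha_v/u)\,du=\frac{|\alpha|}2\ln\frac e\epsilon .$$

*Small errors.* Let $U(s)\subseteq\mathbb Z_2^b$ be the span of $\{v:E_v(\lambda(s))\le\epsilon\}$. It is non-decreasing and piecewise constant, and $U(0)=\{0\}$. Write $\theta_U=(\chi_v(\theta))_{v\in U}$ and $\Phi(s):=H(\theta_{U(s)}|Y_s)$.

On an interval where $U$ is constant, apply the I-MMSE relation to both terms of $I(\theta_U;Y_s)=I(\theta;Y_s)-I(\theta;Y_s|\theta_U)$. This gives

$$-\dot\Phi=\frac12\sum_v\dot\lambda_v\big[E_v-\mathbb E\,{\rm Var}(\chi_v(\theta)|Y_s,\theta_U)\big]\ge\frac12\sum_{v\in U}\dot\lambda_vE_v .$$

Since $\Phi(0)=0\le\Phi(t)$, the contribution of small errors is at most the sum of the upward jumps of $\Phi$.

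To bound the jumps, consider a sign with posterior mean $m$. Its posterior entropy is

$$\ln2-\sum_{n\ge1}\frac{m^{2n}}{2n(2n-1)},$$

which is concave and decreasing in $m^2$. If $E_v\le\epsilon$, then $\mathbb Em^2\ge(7/8)^2$, and Jensen's inequality gives $H(\chi_v(\theta)|Y_s)\le h(1/16)\ln2$.

When $\dim U$ grows by $n$, we can choose $n$ new generators with $E_v\le\epsilon$. So $\Phi$ jumps by at most $n\,h(1/16)\ln2$. The dimension never exceeds $b$, so the jumps add up to at most $b\,h(1/16)\ln2$.

*Conclusion.* We add the two contributions, convert to bits, and use Fano's inequality and $|\alpha|=b/R$:

$$b(1-P)-h(P)\le\frac b{2R}\log_2\frac{64e}{15}+b\,h(1/16).$$

Numerically, $1-h(1/16)>0.6627$ and $\frac12\log_2(64e/15)<1.768<0.6627\times2.67$. Hence $P+h(P)/b\ge0.6627\,(1-2.67/R)$. This proves Theorem 3 for $R>2.67$, and the statement is trivial otherwise. ∎

## References

[1] J. Barbier and F. Krzakala, "Approximate message-passing decoder and capacity achieving sparse superposition codes," *IEEE Trans. Inf. Theory*, 2017; arXiv:1503.08040.

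[2] A. Joseph and A. R. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, 2012.

[3] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

[4] C. Rush, A. Greig and R. Venkataramanan, "Capacity-achieving sparse superposition codes via approximate message passing decoding," *IEEE Trans. Inf. Theory*, 2017.

[5] J. Barbier, M. Dia and N. Macris, "Universal sparse superposition codes with spatial coupling and GAMP decoding," *IEEE Trans. Inf. Theory*, 2019.

[6] C. Rush, K. Hsieh and R. Venkataramanan, "Capacity-achieving spatially coupled sparse superposition codes with AMP decoding," *IEEE Trans. Inf. Theory*, 2021.

[7] T. Hou, Y. Liu, T. Fu and J. Barbier, "Sparse superposition codes under VAMP decoding with generic rotational invariant coding matrices," *Proc. IEEE ISIT*, 2022.

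[8] Y. Xu, Y. Liu, S. Liang, T. Wu, B. Bai, J. Barbier and T. Hou, "Capacity-achieving sparse regression codes via vector approximate message passing," *Proc. IEEE ISIT*, 2023.

[9] Y. Liu, T. Fu, J. Fan, P. Niu, C. Deng and Z. Huang, "Capacity-achieving sparse superposition codes with spatially coupled VAMP decoder," arXiv:2504.13601.

[10] L. Liu, C. Liang, J. Ma and L. Ping, "Capacity optimality of AMP in coded systems," *IEEE Trans. Inf. Theory*, 2021.

[11] X. Liu, K. Hsieh and R. Venkataramanan, "Coded many-user multiple access via approximate message passing," arXiv:2402.05625.

[12] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[13] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[14] C. Millard, A. T. Hess, B. Mailhé and J. Tanner, "Approximate message passing with a colored aliasing model for variable density Fourier sampled images," arXiv:2003.02701.

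[15] R. Dudeja, S. Sen and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, 2024. Numbering as in arXiv:2208.02753.

[16] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Process.*, 2014.

[17] A. Javanmard and A. Montanari, "Subsampling at information theoretically optimal rates," arXiv:1202.2525.

[18] A. Yu. Kitaev, "Quantum measurements and the Abelian stabilizer problem," arXiv:quant-ph/9511026.

[19] V. A. Vaishampayan and S. I. R. Costa, "Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources," *IEEE Trans. Inf. Theory*, 2003.

[20] D. L. Donoho, A. Javanmard and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

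[21] A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, 2014.

[22] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[23] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.
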